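# Optimal Degradation Correction with Non-Identical Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio-based correction of sensor degradation assumes that all sensors follow one degradation law. We determine what can be recovered without this assumption. An arbitrary signal is measured for $n$ steps by $m\ge2$ noisy sensors, each with its own unknown degradation function of Hölder smoothness $\beta$. The operator decides in advance which sensors are open at each step. We prove that the minimax correction error, over all schedules and estimators, is of exact order
$$
n^{-\beta/\left(2\beta+1+\frac{\gamma}{m-1}\right)},
$$
where $\gamma=\min\{1,\frac12+\frac1{2\beta}\}$ for deterministic schedules and $\gamma=\min\{1,\frac12+\frac1{4\beta}\}$ for randomized ones. Randomization therefore gives a polynomial gain exactly when $\beta>\frac12$. The rates are attained by a ladder of back-up sensors, each of which measures its own degradation during pauses of the main sensor. Constant sampling rates never do better than $n^{-1/3}$.

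## 1 Introduction

Space radiometers, such as those of the VIRGO experiment, lose sensitivity while they face the Sun. They are therefore flown with rarely opened back-up sensors. Kolar, Šikonja and Treven (2020) showed that, without noise, an iteration on the ratio of the main and the back-up signal recovers the ground truth. Their argument needs both sensors to have the same degradation function.

A failure of this assumption can be invisible. Let the exposures be $t$ and $t/k$, and let the degradation functions be $e^{-\lambda_ax}$ and $e^{-\lambda_bx}$ with $k\lambda_a\ge\lambda_b$. The data produced by a signal $s$ are then exactly those of two identical sensors, with decay constant $(k\lambda_a-\lambda_b)/(k-1)$, observing
$$
s(t)\,e^{(\lambda_a-\lambda_b)t/(k-1)}.
$$
By Corollary 1 of their paper, the iteration converges to this signal. The two corrected records agree perfectly and share a false trend.

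We ask whether the sensors have to be identical at all. If each has its own law, how should they be scheduled, and how accurate can the correction be?

We answer this for every number of sensors and every degree of smoothness. The method uses the fact that a closed sensor does not degrade. If the main sensor pauses while a back-up stays open, the change in their ratio across the pause is due to the back-up alone.

### 1.1 Related Work

Anklin et al. (1998) fitted parametric degradation models to the VIRGO radiometers, and BenMoussa et al. (2013) survey the practice on solar missions. The closest work to ours is the nonparametric method of Kolar et al. (2020), which treats identical sensors with given exposures. Ball et al. (2016) tested the hypothesis of identical degradation on the PREMOS radiometer and confirmed it for that instrument.

Correcting each sensor by a less exposed one is established practice, for example with the three channels of TSIS-1 SIM (Richard et al., 2024). Observation planning for tracking degradation is discussed by Béland et al. (2022). We know of no earlier minimax rate, or lower bound over schedules, for sensors with separate laws.

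If the signal were known, the problem would be ordinary regression, with rate $n^{-\beta/(2\beta+1)}$ (Stone, 1982). Our gain from randomization has the same source as the extra half order of randomized quadrature (Bakhvalov, 1959). Pananjady et al. (2017) found a gap between worst-case and random designs in another comparison problem. We use standard tools for local polynomials and testing bounds, as in Tsybakov (2009).

Section 2 gives the model, the schedule and the correction method. Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 collects the results. The additional arguments for randomized schedules and for additive noise are in the appendix.

### 1.2 Notation

Square brackets denote time series and parentheses denote functions. Fix $m\ge2$ and $\beta,L,\sigma>0$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on these parameters, and $n$ is sufficiently large. Let $q=\lceil\beta\rceil-1$ and
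$$
\|g\|_{C^\beta}=\max_{r\le q}\|g^{(r)}\|_\infty+\sup_{x\ne x'}\frac{|g^{(q)}(x)-g^{(q)}(x')|}{|x-x'|^{\beta-q}} .
$$
The class $\mathcal H$ consists of the functions on $[0,1]$ with $g(0)=0$ and $\|g\|_{C^\beta}\le L$. When needed, we extend them to $\mathbb R$ with norm $O(1)$. We write $g^0(x)=-Lx/4$, so that $\|g^0\|_{C^\beta}\le L/2$ on $[0,1]$. "Rms" stands for root mean square.

## 2 Degradation Modeling and Correction

### 2.1 Measurement Model

A *schedule* specifies, for $t=1,\dots,n$, a nonempty set $S_t\subseteq\{1,\dots,m\}$ of open sensors and a sensor $i_t\in S_t$ whose reading is reported. The exposure of sensor $i$ is $e_i[t]=\#\{t'<t:i\in S_{t'}\}$.

Sensor $i$ has degradation function $d_i=\exp g_i$ with $g_i\in\mathcal H$, so $d_i(0)=1$. No relation between $g_1,\dots,g_m$ is assumed. Put
$$
G_i(x)=g_i(x/n),\qquad f_i[t]=G_i(e_i[t]).
$$
The ground truth $s[t]>0$ is arbitrary, and $z=\log s$. The logarithms of the readings are
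$$
y_i[t]=z[t]+f_i[t]+\sigma\varepsilon_i[t],\qquad i\in S_t, \tag{1}
$$
with independent standard Gaussian $\varepsilon_i[t]$. The noise in (1) is relative. The additive noise of Kolar et al. is treated in Appendix A.3.

Given an estimate $\hat f[t]$ of $f_{i_t}[t]$, the corrected record is $\exp(y_{i_t}[t]-\hat f[t])$. Its logarithmic error is the reading noise plus the correction error. We study the minimax correction error
$$
\mathcal R_n=\inf_{\text{schedule}}\ \inf_{\hat f}\ \sup_{s,\ g\in\mathcal H^m}\ \frac1n\sum_{t=1}^n\mathbb E\,\big|\hat f[t]-f_{i_t}[t]\big| .
$$
For $\mathcal R_n^{\rm det}$ the schedule is deterministic. For $\mathcal R_n^{\rm ran}$ it is drawn at random before the mission and is known to the estimator. In that case $s$ and $g$ do not depend on the draw.

### 2.2 Exposure Schedule

Let $\theta=1$ in the deterministic case and $\theta=\frac12$ in the randomized case. Define
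$$
\gamma=\min\Big\{1,\frac12+\frac{\theta}{2\beta}\Big\},\qquad \delta=n^{-\beta/\left(2\beta+1+\frac\gamma{m-1}\right)},
$$
$$
\ell=\lceil\delta^{-2}\rceil,\qquad K=\big\lceil\delta^{-\frac1{2\beta(m-1)}}\big\rceil,\qquad W=K\ell,\qquad H=\big\lfloor n/K^{2(m-1)}\big\rfloor .
$$
It takes about $\ell$ readings to average the noise down to $\delta$. Over $H$ readings, $G_i$ is a polynomial up to an error $O(\delta)$. With $w=W/n$ and $h=H/n$, substitution gives
$$
h^\beta\asymp\delta,\qquad H\asymp K^{2\gamma}\ell,\qquad w^\beta\asymp\delta K^{-\min(\beta,\theta)}. \tag{2}
$$
In particular $\ell=o(W)$, $W=o(H)$ and $H\lesssim K^2\ell$.

Let $Q=q+3$, and call sensor 1 the main sensor. The schedule is built from four blocks, in which $i\ge2$.

- **Run.** Open sensor 1 alone for $2H$ steps.
- **Link$(i)$.** Open sensors $i-1$ and $i$ for $\ell$ steps.
- **Probe$(i)$.** Keep sensor $i$ open for $2Q+1$ stretches of $W$ steps. Sensor 1 is open in the first stretch, closed in the second, and so on. This gives $Q+1$ joint stretches separated by $Q$ pauses.
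- **Dither$(i)$.** Open sensor $i$ alone for $U$ steps, then sensor 1 alone for $2W-1-U$ steps. In the deterministic case $U=0$. In the randomized case each dither uses an independent uniform $U\in\{0,\dots,2W-1\}$.

**Algorithm 1: Ladder$(i)$**

```
if i = 1:  Run
else repeat K times:
         Dither(i); Probe(i)
         repeat K times:  Link(i); Ladder(i-1)
```

By induction, Ladder$(i)$ has length $\asymp K^{2(i-1)}H$, and Ladder$(m)$ has length at least $2HK^{2(m-1)}\ge n$. Our schedule is Ladder$(m)$ stopped at time $n$, with any choice of $i_t\in S_t$. The starting times of all blocks are deterministic in both cases.

From now on, "probe" and "link" refer only to blocks completed by time $n$. Since Ladder$(m-1)$ has length $o(n)$, every kind of block occurs, and the number of blocks Link$(2)$ tends to infinity. Algorithm 1 has the following spacing properties.

- **(S1)** For $i\ge2$, the starts of the blocks Probe$(i)$ cut the exposure range of sensor $i$ into pieces of length $O(W)$. Indeed, from one start to the next, sensor $i$ takes part in one probe, one dither and at most $K+1$ links.
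- **(S2)** Sensor $m$ has at most $K$ probes. For $2\le i<m$, sensor $i$ is closed before the first Link$(i+1)$. It has at most $K$ probes between one such link and the next, or the end of the mission.
- **(S3)** The starts of the blocks Link$(2)$ cut the exposure range of sensor 1 into pieces of length $O(H)$. All pieces except the first and last have length at least $2H$.

### 2.3 Degradation Correction

Suppose two sensors are open together for $M\in\{\ell,W\}$ consecutive steps, indexed by $r=0,\dots,M-1$. The difference of their log-readings does not involve $z$. Let $\hat D(r)$ be its least squares fit by a polynomial of degree at most $Q$. For $0\le r\le M$, the value $\hat D(r)$ is linear in the data with coefficients $O(1/M)$. This holds because the normalized Gram matrix of the powers of $r/M$ converges to the invertible Hilbert matrix.

In a probe, let $\hat D_0,\dots,\hat D_Q$ be the fits of $y_i-y_1$ on the joint stretches. Define the polynomial $\hat P$ of degree at most $Q$ by
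$$
\hat P(0)=0,\qquad \hat P(2kW)-\hat P((2k-1)W)=\hat D_k(0)-\hat D_{k-1}(W),\quad k=1,\dots,Q. \tag{3}
$$
This linear system has a unique solution. If all right-hand sides vanish, Rolle's theorem gives $\hat P'$ at least $Q$ zeros, so $\hat P=0$.

For $i\ge2$, let $x_0<x_1<\cdots$ be the exposures of sensor $i$ at the starts of its probes, and let $\hat P_0,\hat P_1,\dots$ be the corresponding polynomials. Let $J=J(t)$ be the index of the last probe starting at or before $t$, with $J=0$ if there is none. Put $F_i=0$ if $\beta\le\theta$, and otherwise
$$
F_i[t]=\sum_{j<J}\hat P_j(x_{j+1}-x_j)+\hat P_J(e_i[t]-x_J).
$$

**Algorithm 2: CorrectLadder**

1. Set $\hat f_m[t]=F_m[t]-F_m[1]$.
2. For $i=m-1,\dots,1$, call the starting time $\tau$ of each Link$(i+1)$ an *anchor* of sensor $i$. Fit $\hat D$ to $y_i-y_{i+1}$ on that link, and set $A_i[\tau]=\hat f_{i+1}[\tau]+\hat D(0)$.
   - If $i\ge2$, set $\hat f_i[t]=A_i[\tau]+F_i[t]-F_i[\tau]$, where $\tau$ is the last anchor at or before $t$. Before the first anchor, set $\hat f_i[t]=0$.
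   - If $i=1$, take $q+1$ consecutive anchors, including one nearest in time to $t$. Interpolate the points $(e_1[\tau],A_1[\tau])$ by a polynomial of degree at most $q$, and let $\hat f_1[t]$ be its value at $e_1[t]$.
3. Return $\hat f[t]=\hat f_{i_t}[t]$.

## 3 Convergence Theorems

We analyze one probe, then a chain of probes, and then the whole ladder.

Call an operator $(\mu G)(x)=\sum_{|k|\le CW}\mu_kG(x+k)$ a *filter* if $\sum_k|\mu_k|\le C$ and it annihilates all polynomials of degree at most $Q$. Here $C=O(1)$. Subtracting a Taylor polynomial shows that every filter satisfies
$$
\|\mu G_i\|_\infty\lesssim w^\beta . \tag{4}
$$

**Proposition 1 (one probe).** *Let a block Probe$(i)$ start at exposure $x$ of sensor $i$ and exposure $x'$ of sensor 1. For every integer $u=O(W)$,*
$$
\hat P(u)-\big(G_i(x+u)-G_i(x)\big)=(\mu^uG_i)(x)+(\nu^uG_1)(x')+Z^u ,
$$
*where the filters $\mu^u,\nu^u$ depend only on $u$, $W$ and $Q$. Given the schedule, $Z^u$ is centered, has variance $O(1/W)$, and depends only on the noise in this probe.*

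*Proof.* At step $r$ of joint stretch $k$, the mean of $y_i-y_1$ is
$$
D_k(r)=G_i(x+2kW+r)-G_1(x'+kW+r).
$$
The main sensor cancels across each pause:
$$
D_k(0)-D_{k-1}(W)=G_i(x+2kW)-G_i(x+(2k-1)W).
$$
So if there is no noise and $G_i,G_1$ are polynomials of degree at most $Q$, then $\hat P(u)=G_i(x+u)-G_i(x)$ exactly.

In the variable $u/W$, the matrix of system (3) does not depend on $W$. Hence $\hat P(u)$ is a linear combination of $O(W)$ differences $y_i-y_1$ with coefficients $O(1/W)$. This gives the decomposition, the bounds on the coefficients and the variance bound. Exactness for the pairs $(G_i,G_1)=(p,0)$ and $(0,p)$ shows that $\mu^u$ and $\nu^u$ annihilate every polynomial $p$ of degree at most $Q$. ∎

**Proposition 2 (a chain of probes).** *Let $i\ge2$ and $t'\le t$, with $J(t)-J(t')\le K$. Then $F_i[t]-F_i[t']$ estimates $f_i[t]-f_i[t']$ with rms error $O(\delta)$.*

*Proof.* First let $\beta\le\theta$. By (S1), the two exposures differ by $O(KW)$. Since $\beta\le1$, we get $|f_i[t]-f_i[t']|\lesssim(Kw)^\beta\asymp\delta$ from (2).

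Now let $\beta>\theta$. The error is the sum over $J(t')\le j<J(t)$ of the errors in Proposition 1 with $u=x_{j+1}-x_j$, together with two end terms. By (S1) and (4), each end term has rms $O(w^\beta+W^{-1/2})=O(\delta)$.

Given the schedule, the noise terms in the sum are independent and centered. Their total variance is $O(K/W)=O(\delta^2)$.

In the deterministic case, (4) and (2) bound the sum of the filter terms by $O(Kw^\beta)=O(\delta)$. In the randomized case, this sum has rms $O(\sqrt K\,w^\beta)$ by Appendix A.1, which is again $O(\delta)$ by (2). ∎

**Theorem 1.** *In both cases, uniformly in $s$, in $g\in\mathcal H^m$, and in $i$ and $t$,*
$$
\mathbb E\big(\hat f_i[t]-f_i[t]\big)^2\lesssim\delta^2 .
$$

*Proof.* We use downward induction on $i$. For $i=m$, the claim follows from Proposition 2, (S2) and $f_m[1]=0$.

Assume it for $i+1$. On a link starting at $\tau$, the value $\hat D(0)$ estimates $f_i[\tau]-f_{i+1}[\tau]$. Given the schedule, its bias is $O((\ell/n)^\beta)=O(\delta)$ and its variance is $O(1/\ell)$. Thus $A_i[\tau]$ estimates $f_i[\tau]$ with rms error $O(\delta)$.

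For $i\ge2$, Proposition 2 and (S2) extend this bound to all later times. Before the first anchor, $f_i[t]=0$ and the estimate is exact. For $i=1$, (S3) makes the Lagrange coefficients $O(1)$ for every realization of the schedule. The anchor errors then contribute $O(\delta)$ in rms, and the interpolation error is $O(h^\beta)=O(\delta)$. ∎

## 4 Lower Bounds

We use the two-point inequality throughout. If two values of a target differ by $\Delta$, and the two laws of the data are within total variation distance $\frac12$, then the two mean absolute errors of any estimator sum to at least $\Delta/2$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $\frac12$ suffices.

### 4.1 Constant Sampling Rates

**Proposition 3.** *Suppose that each sensor $i$ is open exactly at the times $t_i,t_i+k_i,t_i+2k_i,\dots$, where $1\le t_i\le k_i$ may depend on $n$. Then every estimator has worst-case risk $\gtrsim n^{-1/3}$, even if all $d_i$ are known to be decreasing exponentials.*

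*Proof.* Let $\eta=cn^{-1/3}$ with $c$ small. The first hypothesis is $z=0$ and $g_i=g^0$ for all $i$. In the second, $z[t]=-\eta t/n$, and $\eta k_ix$ is added to $g_i(x)$ for every sensor with $k_i\le n^{1/3}$.

For these sensors, the mean of each reading changes by $\eta t_i/n\le\eta n^{-2/3}$. The other sensors have $O(n^{2/3})$ readings, whose means change by at most $\eta$. The divergence is therefore $O(c^2)$. The target changes by at least $\eta/4$ at all but $O(n^{2/3})$ of the times $t\ge n/2$, so the two-point inequality gives the claim. ∎

### 4.2 Arbitrary Schedules

For a general schedule, we look for a change $\psi$ of the signal that each sensor can imitate by a smooth function $V_i$ of its own exposure.

**Proposition 4 (confounding windows).** *Let $\theta\in\{\frac12,1\}$ and fix any deterministic schedule. There are disjoint time intervals $I$, called windows, of total length $\gtrsim n$. Each has a sequence $\psi_I[t]$, $0\le t\le n$, and smooth functions $V_{I,1},\dots,V_{I,m}:\mathbb R\to[0,1]$, with $\psi_I[0]=V_{I,i}(0)=0$, such that the following hold.*

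*(a) We have*
$$
\sum_{t=1}^n\sum_{i\in S_t}\big(V_{I,i}(e_i[t])-\psi_I[t]\big)^2\lesssim\ell,\qquad \sum_{t=1}^n\big(\psi_I[t]-\psi_I[t-1]\big)^2\lesssim\frac1H .
$$

*(b) The set of $t\in I$ with $V_{I,i_t}(e_{i_t}[t])\ge\frac12$, called the core of $I$, has size $\gtrsim|I|$.*

*(c) Put $v_{I,i}(x)=\delta V_{I,i}(nx)$. For fixed $i$, the supports of these functions lie in $[0,2]$ and cover each point at most three times. For $(\rho,\kappa)$ equal to $(w,K)$ or $(h,1)$, depending on $I$, and each fixed $r\ge1$,*
$$
\|v_{I,i}^{(r)}\|_\infty\lesssim\delta\kappa^{-1}\rho^{-r},\qquad\|v_{I,i}^{(r)}\|_1\lesssim\delta\rho^{1-r}.
$$

By (2), both choices in (c) satisfy
$$
\rho^\beta\asymp\delta\kappa^{-\min(\beta,\theta)}. \tag{5}
$$

*Proof.* **Choice of windows.** The first $HK^{2(m-1)}\ge n/2$ time steps form the root of a tree. Split each interval into $K^2$ equal consecutive children, down to depth $m-1$, where the intervals have length $H$.

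We explore this tree from the root. A visited interval $I$ of depth $k$ carries a set of $m-k$ *active* sensors, such that each inactive sensor has fewer than $\ell$ readings in $I$. At the root, all sensors are active. Call a child of $I$ *rich* if every active sensor has at least $\ell$ readings in it. There are three cases.

- If $k=m-1$, declare $I$ a *leaf window*.
- If $k<m-1$ and at least half of the children are rich, declare $I$ a *rich window*.
- Otherwise, visit each child that is not rich. In that child, deactivate one active sensor that has fewer than $\ell$ readings there.

Each descent keeps at least half of the length. The windows are therefore disjoint, with total length at least $2^{-m}n$.

Fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to 1 on $[\frac14,\frac34]$. We now drop the index $I$, and set $V_i=0$ for inactive sensors.

**Leaf windows.** Since no $S_t$ is empty, the single active sensor $i$ has at least $H-m\ell\ge H/2$ readings in $I$. Let $x_*$ be its exposure at the start of $I$, and put
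$$
V_i(x)=\phi\big(2(x-x_*)/H\big),\qquad\psi[t]=V_i(e_i[t])\quad(t\ge1).
$$
Then $\psi$ vanishes outside $I$. Only the $O(\ell)$ readings of inactive sensors in $I$ contribute to the first sum in (a). The increments of $\psi$ are $O(1/H)$ and its total variation is $O(1)$, which bounds the second sum. The core has at least $H/4-1-m\ell$ elements. The derivative bounds hold with $(\rho,\kappa)=(h,1)$.

**Rich windows.** Let $N\in[K^2/2,K^2]$ be the number of rich children, and let $N_t$ be the number that end strictly before time $t\in\mathbb Z$. For an active sensor $i$, let $x_{i,k}$ be its number of readings from time 1 to the end of the $k$-th rich child. Define the staircases
$$
\Pi[t]=\phi(N_t/N),\qquad\Psi_i(x)=\phi\big(\#\{k:x_{i,k}\le x\}/N\big).
$$
If $i\in S_t$, then $x_{i,k}\le e_i[t]$ holds exactly when the $k$-th rich child ends before $t$. Hence
$$
\Psi_i(e_i[t])=\Pi[t]\quad\text{for every active } i\in S_t. \tag{6}
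$$
Also, $\Pi$ vanishes outside $I$. Each staircase has at most $N$ jumps, of size $O(K^{-2})$. The jumps of $\Psi_i$ are at least $\ell$ apart, and those of $\Pi$ are at least $H$ apart.

With $\chi=\phi/\int\phi$, smooth the staircases as follows:
$$
V_i(x)=\int_0^1\Psi_i(x-Wu)\,\chi(u)\,du,\qquad\psi[t]=\frac1H\sum_{r=0}^{H-1}\Pi[t-r].
$$
Both vanish at 0. An interval of length $W$ contains $O(K)$ jumps of $\Psi_i$, and an interval of length $H$ contains $O(1)$ jumps of $\Pi$. Each jump affects the smoothing error over a length $W$ or $H$ respectively. Therefore
$$
\|V_i-\Psi_i\|_\infty\lesssim K^{-1},\qquad\sum_{x\in\mathbb Z}|V_i(x)-\Psi_i(x)|\lesssim W,
$$
$$
\|\psi-\Pi\|_\infty\lesssim K^{-2},\qquad\sum_t|\psi[t]-\Pi[t]|\lesssim H .
$$
A sensor takes at most one reading at each exposure. By (6), the first sum in (a) is thus
$$
O\big(W/K+H/K^2+\ell\big)=O(\ell),
$$
where the last term on the left accounts for inactive sensors. The second sum is bounded as for leaf windows.

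At least $N/2-1$ children have $\Pi=1$ throughout. All their times lie in the core, except at most $m\ell$ at which an inactive sensor is open. This proves (b).

Finally, $V_i'(x)=\sum_k\Delta_kW^{-1}\chi((x-x_{i,k})/W)$, where the $\Delta_k=O(K^{-2})$ are the jumps. There are at most $K^2$ terms, and $O(K)$ of them are nonzero near any point. This gives the derivative bounds with $(\rho,\kappa)=(w,K)$.

**Supports.** In both kinds of window, an active sensor has at least $W$ readings. The support of $V_i$ lies in the exposure range of sensor $i$ during $I$, extended by $W$ to the right. The unextended ranges have disjoint interiors, which proves the rest of (c). ∎

Now let $z$ be a Gaussian random walk with $z[0]=0$ and step variance $\varsigma^2\gtrsim\delta^2/H$. For a fixed schedule and estimator, and any continuous $g=(g_1,\dots,g_m)$, let $R_t(g)$ be the mean absolute error at time $t$, averaged over $z$ and the noise. Write $v_I=(v_{I,1},\dots,v_{I,m})$.

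**Corollary 1.** *There is a constant $\eta_0>0$ such that, for all $0<\eta\le\eta_0$, all $g$, and all $t$ in the core of a window $I$,*
$$
R_t(g)+R_t(g+\eta v_I)\ge\eta\delta/4 .
$$

*Proof.* Under $g+\eta v_I$, put $z'=z+\eta\delta\psi_I$. Compare the law of $(z',y)$ under $g+\eta v_I$ with the law of $(z,y)$ under $g$. By the chain rule, their divergence is
$$
\frac{\eta^2\delta^2}{2\varsigma^2}\sum_t\big(\psi_I[t]-\psi_I[t-1]\big)^2+\frac{\eta^2\delta^2}{2\sigma^2}\sum_t\sum_{i\in S_t}\big(V_{I,i}(e_i[t])-\psi_I[t]\big)^2 .
$$
This is $O(\eta^2)$ by (a), and it bounds the divergence between the laws of $y$. By (b), the targets differ by at least $\eta\delta/2$. ∎

**Theorem 2.** *With the respective values of $\delta$, we have $\mathcal R_n^{\rm det}\gtrsim\delta$ and $\mathcal R_n^{\rm ran}\gtrsim\delta$.*

*Proof.* We treat $\theta=1$ here and $\theta=\frac12$ in Appendix A.2. We first check that each $v=v_{I,i}$ satisfies $\|v\|_{C^\beta}\lesssim1$. Clearly $\|v\|_\infty\le\delta$.

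If $\beta\le1$, then $(\kappa\rho)^\beta\asymp\delta$ by (5), and (c) gives
$$
|v(x)-v(x')|\lesssim\delta\min\Big\{1,\frac{|x-x'|}{\kappa\rho}\Big\}\lesssim|x-x'|^\beta .
$$
If $\beta>1$, then (5) and (c) give $\|v^{(r)}\|_\infty\lesssim\rho^{\beta-r}$ for $1\le r\le q+1$. Hence
$$
|v^{(q)}(x)-v^{(q)}(x')|\lesssim\rho^{\beta-q}\min\{1,|x-x'|/\rho\}\le|x-x'|^{\beta-q}.
$$

Let the $\omega_I$ be independent and uniform on $\{0,1\}$, and put
$$
g_i=g^0+\eta\sum_I\omega_Iv_{I,i}. \tag{7}
$$
The supports have bounded overlap. So for a small constant $\eta\le\eta_0$ we have $\|g_i-g^0\|_{C^\beta}\le L/4$, and $g_i\in\mathcal H$.

For $t$ in the core of $I$, pair the two values of $\omega_I$. Corollary 1 gives $\mathbb E_\omega R_t(g)\ge\eta\delta/8$. The cores are disjoint and have total size $\gtrsim n$. Thus the risk averaged over $\omega$ and $z$ is $\gtrsim\delta$, and so is the worst-case risk. ∎

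**Remark 1 (monotone laws and Brownian signals).** For $\beta\ge1$, the bound $\|g_i-g^0\|_{C^\beta}\le L/4$ makes every $d_i$ nonincreasing. For $\beta\ge\frac12$, we have $\delta^2/H\lesssim1/n$, so $z$ can be a standard Brownian motion sampled at the times $t/n$. Both observations also apply to the proof in Appendix A.2.

## 5 Results

Theorems 1 and 2, together with Remark 1, answer the question of the introduction.

**Theorem 3.** *For all $m\ge2$ and $\beta,L,\sigma>0$,*
$$
\mathcal R_n^{\rm det}\asymp n^{-\beta/\left(2\beta+1+\frac1{m-1}\min\left\{1,\frac{\beta+1}{2\beta}\right\}\right)},\qquad
\mathcal R_n^{\rm ran}\asymp n^{-\beta/\left(2\beta+1+\frac1{m-1}\min\left\{1,\frac{2\beta+1}{4\beta}\right\}\right)} .
$$
*For $\beta\ge1$, the rates are unchanged if all $d_i$ are known to be nonincreasing. For $\beta\ge\frac12$, they are unchanged if $\log s$ is known to be a Brownian motion.*

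The table lists the exponent $a$ in the rate $n^{-a}$.

| $\beta$ | $m$ | Deterministic | Randomized | Known signal |
|---|---|---|---|---|
| 1/2 | 2 | 1/6 | 1/6 | 1/4 |
| 1 | 2 | 1/4 | 4/15 | 1/3 |
| 1 | 3 | 2/7 | 8/27 | 1/3 |
| 2 | 2 | 8/23 | 16/45 | 2/5 |
| 2 | 3 | 16/43 | 32/85 | 2/5 |

Every additional sensor improves the exponent. The exponent for a known signal is the limit as $m\to\infty$, and no finite number of sensors attains it.

The schedule can matter more than the number of sensors. For $\beta\ge2$, two sensors with pauses achieve a rate faster than $n^{-1/3}$. By Proposition 3, no fixed number of sensors with constant sampling rates can do so.

The formula changes at $\beta=\theta$. Up to this smoothness, it is rate-optimal to treat each back-up as constant between its anchors. Above it, measuring the back-up's own degradation gives a polynomial gain. Randomization lowers this threshold from $1$ to $\frac12$, because the approximation errors of $K$ probes then accumulate like $\sqrt K$ instead of $K$.

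## 6 Conclusion

Degradation can be corrected without any relation between the laws of the sensors, provided that the exposure schedule is designed for it. We found the optimal rate for every smoothness and number of sensors, together with an explicit schedule and a linear estimator that attain it.

The method uses knowledge of $\beta$ and $n$, and assumes that closed sensors neither degrade nor recover. We have not optimized constants. Schedules that react to earlier readings, and randomized schedules under additive noise, are not covered.

## A Appendix

### A.1 Convergence for Randomized Schedules

**Proposition 5 (dithering).** *Let $G(x)=g(x/n)$ with $g\in\mathcal H$. Let $U_0,U_1,\dots$ be independent and uniform on $\{0,\dots,2W-1\}$. For fixed integers $k_j$ and filters $\mu^{j,u}$ with a common constant $C$, put*
$$
X_j=(\mu^{j,U_{j+1}}G)(k_j+U_0+\dots+U_j).
$$
*Then any sum of at most $K$ distinct $X_j$, with a deterministic index set, has second moment $O(Kw^{2\beta})$.*

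*Proof.* Let $T$ be the unit shift on sequences, and define
$$
\nabla=T-1,\qquad\nabla_W=T^W-1,\qquad A=\frac1W\sum_{u=0}^{W-1}T^u,\qquad B=\frac{1+T^W}2 .
$$
These operators commute. Averaging over one $U_j$ applies $AB$, and $W\nabla A=\nabla_W$.

Newton's interpolation formula gives $\|\mu F\|_\infty\lesssim W^{Q+1}\|\nabla^{Q+1}F\|_\infty$ for every filter $\mu$ and sequence $F$. Since $Q+1=q+4$, for $r\ge Q+1$ we have
$$
W^{Q+1}\nabla^{Q+1}(AB)^rG=A^{r-Q-1}\,\big(\nabla_W^3B^r\big)\,\nabla_W^{q+1}G .
$$
Hölder smoothness gives $\|\nabla_W^{q+1}G\|_\infty\lesssim w^\beta$. The operators $A$ and $B$ are contractions in the supremum norm. By unimodality of the binomial coefficients, $\nabla_WB^k$ has operator norm at most $2\binom{k}{\lfloor k/2\rfloor}2^{-k}\lesssim k^{-1/2}$. Applying this three times with $k=\lfloor r/3\rfloor$ yields
$$
\|\mu(AB)^rG\|_\infty\lesssim w^\beta(1+r)^{-3/2}. \tag{8}
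$$
For $0\le r\le Q$, the same bound follows from (4).

Let $j'=j+1+r$ with $r\ge0$. Condition on all variables except $U_{j+2},\dots,U_{j'}$. This fixes $X_j$ and the filter in $X_{j'}$, and leaves $r$ independent shifts in the argument of $X_{j'}$. By (4) and (8),
$$
|\mathbb E\,X_jX_{j'}|\lesssim w^{2\beta}(1+r)^{-3/2}.
$$
These bounds are summable in $r$, and $\mathbb EX_j^2\lesssim w^{2\beta}$. ∎

To apply this in Proposition 2, let $U_j$ be the dither preceding probe $j$ of sensor $i$, and condition on the dithers of all other sensors. Then $x_j$ is a constant plus $U_0+\dots+U_j$, and $x_{j+1}-x_j$ is a constant plus $U_{j+1}$. So the filter terms involving $G_i$ have the required form.

The exposure of sensor 1 at probe $j$ is a constant plus $U_0'+\dots+U_j'$, where $U_j'=2W-1-U_j$. These variables are also independent and uniform, so the terms involving $G_1$ have the required form too. The index set is deterministic because the starting times are.

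### A.2 Lower Bound for Randomized Schedules

The prior (7) depends on the schedule. For $\theta=\frac12$ we construct a single prior that is almost invariant under each perturbation $\eta v_I$ of each schedule.

Put $\alpha=\beta+\frac12$. Let $\epsilon=0$ if $\beta<1$, and $\epsilon=\frac12$ if $\beta\ge1$. Write $\tilde v$ for the Fourier transform, and $\|v\|_{(a)}^2=\int(1+\xi^2)^a|\tilde v(\xi)|^2d\xi$ for the squared Sobolev norm.

**Step 1: Sobolev bounds.** We claim that each $v=v_{I,i}$ satisfies
$$
\|v\|_{(\alpha+\epsilon)}\lesssim\rho^{-\epsilon},\qquad\|v\|_{(\alpha-\epsilon)}\lesssim\rho^{\epsilon}. \tag{9}
$$
By Proposition 4(c), $\|v\|_2\lesssim\delta$ and $\|v^{(r)}\|_2^2\lesssim\delta^2\kappa^{-1}\rho^{1-2r}$ for $r\ge1$.

Let $\beta\ge\frac12$. Then $\delta^2/\kappa\asymp\rho^{2\beta}$ by (5), so
$$
\int|\xi|^{2a}|\tilde v|^2\lesssim\rho^{2(\alpha-a)}
$$
for each fixed integer $a\ge1$. Hölder's inequality extends this to real $a\ge1$, which includes $a=\alpha\pm\epsilon$. It remains to check that $\delta\lesssim\rho^\epsilon$. This is clear for $\epsilon=0$. For $\beta\ge1$, we have $\kappa\rho\le1$ and hence $\delta^2\asymp\kappa\rho^{2\beta}\le\rho$.

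Let $\beta<\frac12$. Then $\kappa\rho\asymp h$ by (5), so $\|v'\|_2^2\lesssim\delta^2/h$. Also $|\tilde v(\xi)|\lesssim\|v'\|_1/|\xi|\lesssim\delta/|\xi|$. Splitting the integral at $|\xi|=1/h$ gives
$$
\int|\xi|^{2\alpha}|\tilde v|^2\lesssim\delta^2\int_0^{1/h}\xi^{2\beta-1}d\xi+h^{2-2\alpha}\,\frac{\delta^2}h\lesssim\delta^2h^{-2\beta}\lesssim1 .
$$
This proves (9).

**Step 2: the prior.** Take an orthonormal basis $(\varphi_{j,k})_{j\ge0,k}$ of $L^2(\mathbb R)$ made of compactly supported Daubechies wavelets of regularity greater than $\beta+2$. The scaling functions are included in level 0. We use the standard inequality (Meyer, 1992)
$$
\sum_{j,k}2^{2ja}\langle v,\varphi_{j,k}\rangle^2\lesssim\|v\|_{(a)}^2,\qquad0\le a\le\beta+1 . \tag{10}
$$
Let the $\zeta_{j,k}$ be independent with density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Define
$$
b_j=\max_{\rho\in\{w,h\}}\min\{2^j\rho,\,(2^j\rho)^{-1}\}^\epsilon,\qquad\Phi=\sum_{j,k}2^{-j\alpha}b_j\zeta_{j,k}\varphi_{j,k}.
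$$
The level-$j$ part of $\Phi$ has $r$-th derivative $O(b_j2^{j(r-\beta)})$ for $0\le r\le q+1$. If $\beta\ge1$, its $C^\beta$ norm is therefore $O(b_j)$, and $\sum_jb_j\lesssim1$. If $\beta<1$, then $b_j=1$ and
$$
|\Phi(x)-\Phi(x')|\lesssim\sum_j2^{-j\beta}\min\{1,2^j|x-x'|\}\lesssim|x-x'|^\beta .
$$
In both cases $\|\Phi\|_{C^\beta}\lesssim1$ for every realization.

Take independent copies $\Phi_i$, and put $g_i=g^0+c_0(\Phi_i-\Phi_i(0))$. For a small constant $c_0$, we have $\|g_i-g^0\|_{C^\beta}\le L/4$, so $g\in\mathcal H^m$. This prior does not depend on the schedule.

**Step 3: near invariance.** Fix a schedule and a window $I$, and let $v=v_{I,i}$. Since $v(0)=0$, adding $\eta v$ to $g_i$ is achieved by shifting each $\zeta_{j,k}$ by
$$
\Delta_{j,k}=\eta\,c_0^{-1}2^{j\alpha}b_j^{-1}\langle v,\varphi_{j,k}\rangle .
$$
We have $b_j^{-2}\le(2^j\rho)^{2\epsilon}+(2^j\rho)^{-2\epsilon}$. Hence (9) and (10) give $\sum_{j,k}\Delta_{j,k}^2\lesssim\eta^2$.

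For a single coordinate,
$$
\int\Big(\sqrt{p(x-\Delta)}-\sqrt{p(x)}\Big)^2dx\le\Delta^2\int\big((\sqrt p\,)'\big)^2=\frac{\pi^2\Delta^2}4 .
$$
The squared Hellinger distance is subadditive over countable products, and the Hellinger distance bounds total variation. So the laws of $g$ and $g+\eta v_I$ are within total variation distance $O(\eta)$. Fix a constant $\eta\le\eta_0$ that makes this distance at most $\frac12$.

**Step 4: conclusion.** Let $t$ lie in the core of $I$, and put $\mathcal B=\{g:R_t(g)\ge\eta\delta/8\}$. By Corollary 1, at least one of $g$ and $g+\eta v_I$ lies in $\mathcal B$. Therefore
$$
1\le\mathbb P(g\in\mathcal B)+\mathbb P(g+\eta v_I\in\mathcal B)\le2\,\mathbb P(g\in\mathcal B)+\tfrac12 ,
$$
and $\mathbb E\,R_t(g)\ge\eta\delta/32$. Summing over the cores shows that every deterministic schedule has Bayes risk $\gtrsim\delta$ under the same prior on $(g,z)$. Averaging over the draw of the schedule gives $\mathcal R_n^{\rm ran}\gtrsim\delta$. ∎

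### A.3 Additive Noise

**Proposition 6.** *Replace (1) by the readings $s[t]\,d_i(e_i[t]/n)+\sigma\varepsilon_i[t]$, with arbitrary $s[t]\in[\frac12,2]$. The order of $\mathcal R_n^{\rm det}$ is unchanged.*

*Proof.* For the lower bound, use (7) with the signal $z=-\eta\delta\sum_I\omega_I\psi_I$. Each $\psi_I$ takes values in $[0,1]$ and is supported in $I$ extended by $H\le|I|$ steps. Thus $|z|\lesssim\delta$, and the signal is admissible. Changing one $\omega_I$ moves the mean of each reading by $O(\eta\delta\,|V_{I,i}(e_i[t])-\psi_I[t]|)$. By Proposition 4(a), the divergence is $O(\eta^2)$, and the proof of Theorem 2 applies.

For the upper bound, we replace the fit $\hat D$, which is only evaluated at $r\in\{0,M\}$. Let $a_r,b_r$ be the two readings on a joint stretch, and let $D$ be the difference of the two log-degradations. With $\mathbf p(r)=(1,r/M,\dots,(r/M)^Q)^{\mathsf T}$, put
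$$
\Gamma=\frac1M\sum_rb_r\,\mathbf p(r)\mathbf p(r)^{\mathsf T},\qquad\mathbf a=\frac1M\sum_ra_r\,\mathbf p(r).
$$
We have $\mathbb Ea_r=e^{D(r)}\mathbb Eb_r$ and $\mathbb Eb_r\asymp1$. So $\mathbb E\Gamma$ is uniformly positive definite, and $\mathbf p(r)^{\mathsf T}(\mathbb E\Gamma)^{-1}\mathbb E\mathbf a$ is a weighted least squares fit to $e^D$. By Taylor's theorem, it equals $e^{D(r)}+O((M/n)^\beta)$.

Thus $(\mathbb E\Gamma,\mathbb E\mathbf a)$ lies in a fixed compact set near which $\log(\mathbf p(r)^{\mathsf T}\Gamma^{-1}\mathbf a)$ is smooth, for $r\in\{0,M\}$. Let $\hat D(r)$ be this function multiplied by a fixed smooth cutoff, compactly supported in its domain and equal to 1 on that set. The entries of $(\Gamma,\mathbf a)$ have variance $O(1/M)$. Since $\hat D(r)$ has bounded first and second derivatives in these entries, it has variance $O(1/M)$ and bias $O((M/n)^\beta+1/M)$.

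By (3), $\hat P(u)$ is a bounded linear combination of $2Q$ such values. With the exact values of $D$, its error would be $O(w^\beta)$. Each probe therefore has variance $O(1/W)$ and bias $O(w^\beta+1/W)$, and distinct probes are independent. The extra bias over $K$ probes is $O(K/W)=O(\delta^2)$, and the extra bias of a link is $O(1/\ell)=O(\delta^2)$. Proposition 2 and Theorem 1 follow as before. ∎
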